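# Sharp bounds on the diagnostic accuracy lost by the step-down combination of correlated normal biomarkers

Claude

*Autonomous unpublished manuscript*

## Abstract

Biomarkers are often combined by the step-down algorithm, which ranks them by individual accuracy and adds them one at a time. Maiti et al. use it to maximize a smoothed hyper-volume under the ROC manifold (HUM), and suggest that simultaneous optimization might do better. We determine how much better, at the population level, for $d$ normal biomarkers with equally spaced means in $M$ ordered categories and a common covariance. The HUM is then an increasing function of the standardized separation between adjacent categories. Let the correlation matrix have condition number at most a fixed $\kappa>1$. As $d\to\infty$, the worst-case ratio of the optimal separation to the step-down separation is asymptotic to $\frac{\kappa-1}{2\pi}\log d$. If the best remaining marker is selected at every step, it is asymptotic to $\frac{\kappa-1}{2\pi}\log\log d$. With either algorithm the HUM can therefore tend to the chance level $1/M!$ while the optimal HUM tends to one, however close $\kappa$ is to one. A uniformly random order of entry keeps the ratio at order $\sqrt\kappa$ with high probability for every $d$, and no order can improve on $\sqrt\kappa$ in general.

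## 1. Introduction

A panel of diagnostic markers is usually summarized by a linear score. For two disease categories, the weights are commonly chosen to maximize the area under the ROC curve [1, 2, 3]. For more categories the corresponding criterion is the HUM [4, 5]. The empirical criteria are discontinuous, so Ma and Huang [6] smoothed the binary one with a sigmoid. Maiti et al. [7] extended this to the HUM and studied the consistency and asymptotic normality of the global maximizer.

The global maximizer is often not what is computed. The step-down algorithm, used in [4, 5, 7, 8], sorts the markers by accuracy and performs one line search for each. A more expensive forward version tries every remaining marker at each step; procedures of this kind appear in [2, 9, 10]. These algorithms have been assessed by simulation, and we know of no published worst-case analysis for correlated markers. The discussion in [7] ends by raising the possibility that estimating all weights together would improve the solution.

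In this article we measure that improvement in the model behind the normal simulations of [7], with a common covariance and equally spaced means. One might expect a bounded loss when the correlation matrix is well conditioned, since even a rule that ignores all correlations has this property [11]. We show that both algorithms have unbounded loss. For a fixed bound on the condition number, the worst-case loss of separation grows like $\log d$ for step-down and like $\log\log d$ for the forward version, and we find the leading constant of each. Entering the markers in random order removes the dependence on $d$.

Section 2 defines the algorithms and states the theorems. Section 3 compares them with existing results, in particular those for the Gauss–Seidel method. Section 4 transfers the step-down bound to the smoothed estimator. Section 5 gives a short example, and Section 6 discusses the limitations. The proofs are in the Appendix.

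## 2. Methods

### 2.1 Hyper-volume Under ROC Manifold (HUM)

Let $\mathbf X_1,\dots,\mathbf X_M$ be independent $d$-dimensional marker vectors from $M\ge2$ ordered categories. The HUM of a coefficient vector $\beta$ is
$$D(\beta)=P(\beta^T\mathbf X_1<\dots<\beta^T\mathbf X_M).$$
We use the following conditions.

- **A1.** $\mathbf X_j\sim N_d(\mu+j\delta,\Sigma)$ for $j=1,\dots,M$.
- **A2.** The markers are standardized and oriented, so that $\Sigma$ is a nonsingular correlation matrix and every $\delta_k$ is positive.
- **A3.** The ratio of the largest to the smallest eigenvalue of $\Sigma$ is at most $\kappa$.

Under (A1),
$$D(\beta)=G_M(\Delta(\beta)),\qquad \Delta(\beta)=\frac{\beta^T\delta}{\sqrt{\beta^T\Sigma\beta}},$$
where $G_M(t)=P(\xi_1+t<\xi_2+2t<\dots<\xi_M+Mt)$ for independent standard normal $\xi_j$. The function $G_M$ is continuous and strictly increasing, with $G_M(0)=1/M!$ and $G_M(\infty)=1$. The *separation* $\Delta(\beta)$ has maximum $\Delta_0=(\delta^T\Sigma^{-1}\delta)^{1/2}$, attained at $\Sigma^{-1}\delta$.

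### 2.2 The Step-down Algorithm and Two Variants

Given an order of entry $X_{(1)},\dots,X_{(d)}$, a one-pass algorithm proceeds as follows.

- **Step 1.** Put $V_1=X_{(1)}$.
- **Step 2.** For $k=2,\dots,d$, let $V_k$ be a linear combination of $V_{k-1}$ and $X_{(k)}$ with the largest HUM.

We consider three orders, breaking ties by index.

- **Step-down (SD).** The markers enter in decreasing order of individual HUM, that is, of $\delta_k$.
- **Forward (FW).** At each step, the remaining marker that gives the largest HUM for $V_k$ enters.
- **Random.** The order is a uniformly random permutation.

For SD and FW the optimal coefficient of $V_{k-1}$ is positive (Appendix A1), so Step 2 is the usual search over $V_{k-1}+tX_{(k)}$. For other orders this coefficient may have either sign.

Define the *loss factor* $\ell=\Delta_0/\Delta(V_d)\ge1$. Let $\mathcal L_{SD}(d,\kappa)$ and $\mathcal L_{FW}(d,\kappa)$ be its suprema over all models satisfying (A1)–(A3). They do not depend on $M$.

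Multiplying $\delta$ by a positive constant leaves $\ell$ unchanged. Hence, among models with optimal HUM $h$, the infimum of the HUM achieved is exactly $G_M\{G_M^{-1}(h)/\mathcal L\}$, where $\mathcal L$ is the corresponding supremum.

### 2.3 Worst-case Loss

In the next two theorems $C$ is an absolute constant.

**Theorem 1 (Step-down order).** *For every fixed $\kappa>1$,*
$$\lim_{d\to\infty}\frac{\mathcal L_{SD}(d,\kappa)}{\log d}=\frac{\kappa-1}{2\pi}.$$
*Moreover, under (A1)–(A3) with $d\ge3$, every order of entry satisfies $\ell\le\frac{\kappa-1}{2\pi}\log d+C\kappa\sqrt{\log d}$.*

To leading order, therefore, sorting by individual accuracy has the same worst case as letting an adversary choose the order.

**Theorem 2 (Forward order).** *For every fixed $\kappa>1$,*
$$\lim_{d\to\infty}\frac{\mathcal L_{FW}(d,\kappa)}{\log\log d}=\frac{\kappa-1}{2\pi}.$$
*Moreover, $\mathcal L_{FW}(d,\kappa)\le\frac{\kappa-1}{2\pi}\log\log d+C\kappa\sqrt{\log\log d}$ for all $d\ge16$ and $\kappa\ge1$.*

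**Theorem 3 (Random order).**

*(a) Under (A1)–(A3), the random order satisfies $P(\ell\ge x\sqrt\kappa)\le3e^{-x^2/384}$ for every $d$ and every $x>0$.*

*(b) There is an absolute constant $c>0$ such that, for every $\kappa\ge1$, some model with $d=3$ satisfies (A1)–(A3) and has $\ell\ge c\sqrt\kappa$ for all six orders.*

**Corollary 1.** *Fix $M\ge2$ and $\kappa>1$. For each of SD and FW there is a sequence of models satisfying (A1)–(A3), with $d\to\infty$, along which the optimal HUM tends to one and the HUM of the algorithm tends to $1/M!$. Along the same sequence, the HUM obtained with a random order tends to one in probability.*

To see this, take models with $\ell\to\infty$ from Theorem 1 or 2 and rescale $\delta$ so that $\Delta_0=\sqrt\ell$. The algorithm then has separation $1/\sqrt\ell$, and Theorem 3(a) gives the last assertion.

*Remark.* The growth with $d$ requires correlations of both signs. If all entries of $\Sigma$ are nonnegative, as in the simulations of [7], then $\ell\le12\kappa$ for every order (Appendix A1).

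## 3. Existing Methods

### 3.1 Parametric and Independence Rules

If normality is known, one can use $\Sigma^{-1}\delta$ directly [1]. The step-down algorithm is intended for use without that knowledge, and (A1) serves here as a test case.

The independence rule $\beta=\delta$ has loss factor at most $(\kappa+1)/(2\sqrt\kappa)$, by the Kantorovich inequality; see Bickel and Levina [11]. For fixed $\kappa>1$ and large $d$, both SD and FW thus have a worse worst case than a rule that performs no search.

### 3.2 The Gauss–Seidel Method

The closest earlier work concerns one Gauss–Seidel sweep for the system $\Sigma\beta=\delta$. Let $b$ be the largest eigenvalue of $\Sigma$. Oswald [12] showed that a sweep from zero reduces the squared error in the $\Sigma$-norm by at least the fraction
$$\frac{b}{\kappa\,(1+\tfrac12 b\lfloor\log_2 2d\rfloor)^2},$$
and that the logarithm cannot be removed. Oswald and Zhou [13] showed that a random order achieves the fraction $b/\{\kappa(1+b)^2\}$ in expectation.

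The logarithm comes from triangular truncation of matrices. The use of the Hilbert matrix to exhibit it goes back to Menshov [14] and to Kwapień and Pełczyński [15]. The asymptotic norm $\pi^{-1}\log d$ of the truncation is due to Angelos, Cowen and Narayan [16], and our Lemma 2 adapts the cotangent formula of Mathias [17].

The Gauss–Seidel bounds do not apply to step-down, for two reasons. First, each step also re-optimizes the scale of the current score, which makes the output nonlinear in $\delta$. This resembles the free relaxation of greedy approximation [18], except that no marker can be used twice. Second, the order is dictated by $\delta$ and cannot be chosen freely in a counterexample.

Theorem 1 deals with both features and identifies the constant. Theorem 3 recovers a fraction of $\Delta_0^2$ of order $1/\kappa$, compared with order $1/(\kappa b)$ in the Gauss–Seidel bound of [13]. We know of no counterpart of Theorem 2.

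## 4. Step-down Algorithm for the Smoothed HUM

Given independent samples of sizes $n_1,\dots,n_M$, the criterion of [7] is
$$D_n(\beta)=\frac1{n_1\cdots n_M}\sum_{i_1,\dots,i_M}\prod_{j=1}^{M-1}\psi\left(\frac{\beta^T(\mathbf X_{j+1,i_{j+1}}-\mathbf X_{j,i_j})}{\lambda_n}\right),$$
where $\psi$ is the logistic or standard normal distribution function. Let $\widehat\beta_{SD}$ be obtained by sorting the markers according to $D_n$ and maximizing $D_n$ globally in each line search. Let $\beta_{SD}$ be the population step-down vector. Both have coefficient one on the first marker entered.

**Proposition 1.** *Fix a model satisfying (A1) and (A2) in which the $\delta_k$ are distinct. If $\min_jn_j\to\infty$ and $\lambda_n\to0$, then $\widehat\beta_{SD}\to\beta_{SD}$ and $D(\widehat\beta_{SD})\to D(\beta_{SD})$ in probability.*

For a fixed order, the loss factor is continuous in $\delta$. Requiring distinct $\delta_k$ therefore does not change $\mathcal L_{SD}$. Theorem 1 thus describes the large-sample limit of the smoothed step-down estimator, for either smoother and any vanishing bandwidth. In particular, consistency of the global maximizer does not carry over to this estimator.

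## 5. An Example

The following example gives the order $\log d$, though not the sharp constant. It uses Hilbert's inequality [19, Section 8.12]: the $m\times m$ matrix $H$ with
$$H_{kl}=\frac1{\pi(k-l)}\quad(k\ne l),\qquad H_{kk}=0,\tag{1}$$
has operator norm at most one.

Fix $0<\varepsilon<1$ and write $\eta_k=\sum_{j=1}^{k-1}1/j$. Take uncorrelated markers $Z_1,\dots,Z_m$. After each $Z_k$ with $k\ge2$, insert $\lfloor(\varepsilon\eta_k/\pi)^2\rfloor$ further markers, each having correlation $\pi H_{kl}/\eta_k$ with $Z_l$ for every $l$. The inserted markers are uncorrelated with one another. By (1), all eigenvalues of $\Sigma$ lie in $[1-\varepsilon,1+\varepsilon]$. Give every marker the same shift $\tau$.

After $Z_k$ has entered, the score is $\tau(Z_1+\dots+Z_k)$. Its covariance with each marker inserted after $Z_k$ is exactly $\tau$. By formula (3) of the Appendix, such a marker brings no gain and receives weight zero. The final separation is therefore $\tau\sqrt m$.

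On the other hand, $d\sim m(\varepsilon\log m/\pi)^2$, and equal weights give separation at least $\tau\sqrt{d/(1+\varepsilon)}$. Step-down discards all but a vanishing fraction of the markers, although they are equally accurate and nearly uncorrelated.

All markers here have the same marginal distributions. After relabelling, the example therefore defeats every deterministic ordering rule that uses only those distributions, including the step-up order.

## 6. Discussion

For normal markers with a common covariance and equally spaced means, we have found the asymptotic worst-case gain from replacing a one-pass algorithm by simultaneous optimization. Forward selection uses order $d^2$ line searches and reduces the loss factor from order $\log d$ to order $\log\log d$. A random order uses only $d-1$ line searches and makes it bounded in probability for fixed $\kappa$. This supports trying a few random orders alongside the sorted one.

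The results have limits. The lower bounds in Theorems 1 and 2 are asymptotic and grow slowly, so they do not show a large loss for panels of a dozen markers. They remain valid for any larger class of distributions, whereas the upper bounds use (A1). Proposition 1 lets the sample size grow with $d$ fixed. We have not treated repeated passes through the markers.

## Appendix

### A1: Proof of Theorem 1

**Notation.** Identify a score with its coefficient vector, and put $\langle\beta,\beta'\rangle=\beta^T\Sigma\beta'$. Write $\|\cdot\|$ for the associated norm and $|\cdot|$ for the Euclidean norm. Let $a\le1\le b$ be the extreme eigenvalues of $\Sigma$, so that $b\le\kappa a$.

Number the markers in order of entry. Let $X_k$ be the $k$th coordinate vector and let $Y=\Sigma^{-1}\delta$. Then $\langle Y,X_k\rangle=\delta_k$ and $\Delta(V)=\langle Y,V\rangle/\|V\|$. Also,
$$\Delta_0\le|\delta|/\sqrt a,\qquad \sum_k\langle V,X_k\rangle^2\le b\|V\|^2.\tag{2}$$

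After positive rescaling, $V_k$ is the orthogonal projection of $Y$ on the span of $V_{k-1}$ and $X_k$, with $V_0=0$. Write
$$V_k=\alpha_kV_{k-1}+c_kX_k,\qquad E_k=\|V_k\|^2=\Delta(V_k)^2,\qquad E=E_d.$$
Let $\omega_k$ be the distance from $X_k$ to the span of $V_{k-1}$. Since $Y-V_{k-1}\perp V_{k-1}$, the *gain* at step $k$ is
$$e_k=E_k-E_{k-1}=c_k^2\omega_k^2=\frac{(\delta_k-\langle V_{k-1},X_k\rangle)^2}{\omega_k^2},\qquad a\le\omega_k^2\le1.\tag{3}$$
The bound $\omega_k^2\ge a$ holds because $X_k-tV_{k-1}$ has $k$th coordinate one for every $t$. The same formula gives the gain offered by any remaining marker $X_l$. We call $\delta_l-\langle V_{k-1},X_l\rangle$ its *residual*.

For $k\ge2$, the normal equations show that $\alpha_k$ has the sign of $E_{k-1}-\delta_k\langle V_{k-1},X_k\rangle$. For SD and FW we have $\delta_k\le\delta_1\le\sqrt{E_{k-1}}$, and $|\langle V_{k-1},X_k\rangle|<\sqrt{E_{k-1}}$. Hence $\alpha_k>0$ for these orders.

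**Upper bound.** Let $\phi$ be an integer function with $0\le\phi(k)<k$, and define $\Sigma^\phi_{kl}=\Sigma_{kl}I(l\le\phi(k))$. The first lemma controls the rescaling, and the second controls the truncation.

**Lemma 1.** *For $0<t\le1/4$,*
$$\Big(\sum_k\langle V_{\phi(k)},X_k\rangle^2\Big)^{1/2}\le\sqrt{aE}\,\Big\{(1+6t)\frac{\|\Sigma^\phi\|_{\rm op}}a+\frac{2\kappa}t\Big\}.$$

**Lemma 2.** *If $\phi$ takes at most $B$ values, then $\|\Sigma^\phi\|_{\rm op}/a\le\frac{\kappa-1}{2\pi}\log B+\kappa$.*

Suppose that $B\ge3$ and take $t=1/(4\sqrt{\log B})$. The lemmas, (2) and the triangle inequality give
$$\sum_k(\delta_k-\langle V_{\phi(k)},X_k\rangle)^2\le3E\quad\Longrightarrow\quad\ell\le\frac{\kappa-1}{2\pi}\log B+C\kappa\sqrt{\log B}.\tag{4}$$
For $\phi(k)=k-1$, the sum on the left is at most $E$ by (3). Taking $B=d$ proves the upper bound for every order.

If $\Sigma$ has nonnegative entries, then $\|\Sigma^\phi\|_{\rm op}\le b$. Lemma 1 with $t=1/4$ then gives $\ell\le\sqrt\kappa+10.5\kappa\le12\kappa$, which proves the Remark.

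**Lower bound.** We first choose the weights, and then choose $\delta$ so that the algorithm produces them. For a nonsingular correlation matrix $\Sigma$ and a vector $u$, put
$$g_k=\sum_{l<k}\Sigma_{kl}u_l,\qquad y_k=u_k+g_k,\qquad U_k=\sum_{l\le k}u_lX_l,\qquad Q_k=\|U_k\|^2.$$
Call $(\Sigma,u)$ *admissible* if $u_k\ge0$, $g_k\ge0$ and $y_k>0$ for all $k$. In that case $u_1>0$, and $Q_k=Q_{k-1}+2u_kg_k+u_k^2$ is nondecreasing.

**Lemma 3.** *For an admissible pair, define*
$$s_1=1,\qquad s_k=\frac{s_{k-1}Q_{k-1}}{Q_{k-1}+u_kg_k},\qquad\delta_k=s_ky_k.$$
*If the markers enter in the order $1,2,\dots$, then $V_k=s_kU_k$. Moreover, for $k<k'$,*
$$1\ge\frac{s_{k'}}{s_k}\ge1-\frac1{Q_k}\sum_{k<i\le k'}u_ig_i.\tag{5}$$

Fix $0<\nu<(\kappa-1)/2$. In the next two lemmas, $o(1)$ and $O(\cdot)$ refer to $m\to\infty$ with $\kappa$ and $\nu$ fixed.

**Lemma 4.** *For large $m$ there is an admissible pair $(\Sigma,u)$ of order $p$, with $m\le p=O(m\log^3m)$ and $u_1=1$, whose eigenvalues lie in $[1-o(1),1+2\nu+o(1)]$ and which satisfies*
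$$y^T\Sigma^{-1}y\ge(1-o(1))\Big(\frac{\nu\log m}\pi\Big)^2|u|^2.\tag{6}$$
*It can be chosen to have either of the following properties:*

*(i) $y_k=1$ for all $k$;*

*(ii) $u_k\ge p^{-3}$ and $y_k\le2$ for all $k$.*

Call such a pair a *module*. Put $Q_*=u^T\Sigma u\ge1$ and $K=\lceil\log m\rceil$. Form a larger pair from one leading marker of weight $\sqrt{KQ_*}$, followed by $K^2$ copies of the module, with no correlation between these parts.

Number the markers after the leading one by $j=1,\dots,K^2p$. Split marker $j$ into $N_j\ge1$ consecutive, mutually uncorrelated pieces. Each piece has weight $u_j/\sqrt{N_j}$, and has correlation $\Sigma_{jl}/\sqrt{N_jN_l}$ with each piece of marker $l\neq j$.

**Lemma 5.** *For large $m$ the resulting pair is admissible and satisfies (A3). With $\delta$ as in Lemma 3 and the markers entered in their listed order, $\ell\ge(1-o(1))\nu\log m/\pi$, uniformly in the $N_j$.*

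To finish the proof, use a module of type (i) and take every $N_j=1$. The leading marker has shift at least one. The other shifts are $\delta_k=s_k\le1$, which are nonincreasing. The listed order is therefore the step-down order.

There are $O(m\log^5m)$ markers, which is at most $d$ for large $d$ if $m=\lfloor d/\log^6d\rfloor$. Complete the panel to size $d$ with independent markers having very small positive shifts. These enter last and change $\ell$ arbitrarily little. Hence $\liminf\mathcal L_{SD}(d,\kappa)/\log d\ge\nu/\pi$. Letting $\nu\uparrow(\kappa-1)/2$ proves Theorem 1. ∎

### Proof of Lemma 1

Put $\eta=t^2/\kappa$. Partition the steps $1,\dots,d$ from left to right into maximal intervals $[p,q]$ with $E_q\le(1+\eta)E_p$. The initial values of successive intervals grow geometrically, so $\sum E_p\le E(1+\eta)/\eta$.

Fix one interval. For $p\le l\le k\le q$, let $w_{lk}=\prod_{l<i\le k}\alpha_i$, and let $W=\max|w_{lk}|$. Then
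$$V_k-w_{lk}V_l=\sum_{l<i\le k}w_{ik}c_iX_i.$$
By (3), $\sum_{p<i\le q}c_i^2\le(E_q-E_p)/a\le\eta E_p/a$. Hence
$$\|V_k-w_{lk}V_l\|\le W\sqrt{b\eta E_p/a}\le tW\sqrt{E_p}.$$
Since $\sqrt{E_p}\le\|V_l\|\le\|V_k\|\le\sqrt{(1+\eta)E_p}$, it follows that
$$1-tW\le|w_{lk}|\le\sqrt{1+\eta}+tW.$$
Taking the maximum gives $W\le\sqrt{1+\eta}/(1-t)\le1+2t$. Consequently $|w_{lk}|\ge1-3t/2$.

Define $z_i=c_i/w_{pi}$ for $p<i\le q$, and $z_i=0$ otherwise. Then
$$V_k=w_{pk}\Big(V_p+\sum_{p<i\le k}z_iX_i\Big),\qquad|z|\le\frac{\sqrt{(E_q-E_p)/a}}{1-3t/2}.$$
Whenever $\phi(k)\in[p,q]$, we therefore have
$$|\langle V_{\phi(k)},X_k\rangle|\le W\,|\langle V_p,X_k\rangle+(\Sigma^\phi z)_k|.$$
By (2), the Euclidean norm of these terms is at most $W(\sqrt{bE_p}+\|\Sigma^\phi\|_{\rm op}|z|)$.

Indices with $\phi(k)=0$ contribute nothing. Minkowski's inequality over the intervals bounds the left side of the lemma by
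$$(1+2t)\sqrt{bE(1+\eta)/\eta}+\frac{1+2t}{1-3t/2}\|\Sigma^\phi\|_{\rm op}\sqrt{E/a}.$$
Finally, $b/\eta\le a\kappa^2/t^2$, $(1+2t)\sqrt{1+\eta}\le2$, and $(1+2t)/(1-3t/2)\le1+6t$. ∎

### Proof of Lemma 2

Let $A=\Sigma-\frac{a+b}2I$. Then $\|A\|_{\rm op}\le a(\kappa-1)/2$, and $A$ agrees with $\Sigma$ off the diagonal.

Let $x_k$ be the rank of $\phi(k)$ among the distinct values of $\phi$. Let $x'_l$ be one plus the number of these values below $l$. Then $l\le\phi(k)$ if and only if $x'_l\le x_k$, and so
$$\Sigma^\phi_{kl}=\tfrac12A_{kl}\{1+\operatorname{sgn}(2x_k-2x'_l+1)\}.$$
The argument of the sign function has absolute value less than $2B$.

Put $\theta_i=(2i-1)\pi/(2B)$. For integers $|x|<2B$,
$$\operatorname{sgn}x=\frac1{2B}\sum_{i=1}^{2B}\cot(\theta_i/2)\sin(x\theta_i).$$
Indeed, for $x\ge1$ we have $\cot(\theta/2)\sin x\theta=1+2\sum_{j=1}^{x-1}\cos j\theta+\cos x\theta$, and $\sum_i\cos j\theta_i=0$ for $0<j<2B$.

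Multiplying the entries of $A$ by $\sin\{(2x_k-2x'_l+1)\theta\}$ does not increase its norm, since the result is the imaginary part of $D_1AD_2$ for diagonal unitary matrices $D_1,D_2$. Also,
$$\frac1{2B}\sum_{i=1}^{2B}|\cot(\theta_i/2)|\le\frac4\pi\sum_{i=1}^B\frac1{2i-1}\le\frac4\pi+\frac2\pi\log2B.$$
Thus $\|\Sigma^\phi\|_{\rm op}/a\le\frac{\kappa-1}4(1+\frac4\pi+\frac2\pi\log2B)$, which implies the claim. ∎

### Proof of Lemma 3

The case $k=1$ is immediate. Suppose that $V_{k-1}=s_{k-1}U_{k-1}$. Since $Y-V_{k-1}\perp U_{k-1}$,
$$\langle Y,U_{k-1}\rangle=s_{k-1}Q_{k-1}=s_k(Q_{k-1}+u_kg_k)=\langle s_kU_k,U_{k-1}\rangle.$$
Also $\langle Y,X_k\rangle=s_ky_k=\langle s_kU_k,X_k\rangle$. Hence $s_kU_k$ is the required projection. Inequality (5) follows from $1\ge\prod(1+x_i)^{-1}\ge1-\sum x_i$ for $x_i\ge0$. ∎

### Proof of Lemma 4

We construct $m$ stages. Each contains a cluster of markers with positive weights, and the later stages also contain markers with weight zero.

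*Clusters.* Put $\theta=\sqrt{\log m}$ and define recursively
$$v_i=\Big(1+\sum_{l<i}f_l^2\Big)^{-1},\qquad f_i=v_i/\theta.$$
Stop at the largest $r$ for which $\nu':=\sum_{i\le r}f_i^2\le\nu$. Since $1/(1+\nu)\le v_i\le1$ up to that point, we have $r=O(\log m)$ and $\nu'\to\nu$. Furthermore,
$$\sum_iv_if_i=\theta\nu',\qquad\sum_iv_i^2=\theta^2\nu',\qquad v_i+f_i\sum_{l<i}f_lv_l=1.\tag{7}$$

*A centred Hilbert matrix.* Let $h_k^T$ be row $k$ of $\widetilde H=(I-m^{-1}\mathbf1\mathbf1^T)H$, where $H$ is given by (1). Then $\|\widetilde H\|_{\rm op}\le1$ and $\sum_kh_k=0$.

Put $\gamma_k=\sum_{l\le k}\widetilde H_{kl}$. The corresponding sum for $H$ is $\pi^{-1}\sum_{j<k}1/j$, and centring changes it by at most $\sqrt{k/m}\le1$. Thus $|\gamma_k-\pi^{-1}\log k|\le2$.

Let $k_0=\lceil m/\log m\rceil$. Let $\gamma_-$ and $\gamma_+$ be the minimum and maximum of $\gamma_k$ over $k_0\le k\le m$. Both are asymptotic to $\pi^{-1}\log m$. Set
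$$R=\lfloor\theta^2\nu'^3\gamma_-^2\rfloor.$$

*The matrix.* Give each marker a loading vector in $\mathbb R^m$, as follows.

- Stage $k$ starts with $r$ markers. The $i$th has weight $v_i$, and its loading is $f_i$ times the $k$th coordinate vector.
- If $k\ge k_0$, these are followed by $R$ markers of weight zero, each with loading $h_k/(\theta\nu'\gamma_k)$.

Let $F$ have the loadings as its rows, and put $\Sigma=I+FF^T-\operatorname{diag}(FF^T)$. Every row of $F$ has norm $o(1)$, uniformly, and
$$F^TF\preceq\nu'I+\nu'\widetilde H^T\widetilde H\preceq2\nu I.$$
The eigenvalues of $\Sigma$ therefore lie in $[1-o(1),1+2\nu]$. The order satisfies $m\le p\le m(r+R)=O(m\log^3m)$.

For a cluster marker, the last identity in (7) gives $y=1$ and $g=1-v_i\ge0$. For a zero-weight marker in stage $k$, the first identity gives
$$g=\frac{\theta\nu'\sum_{l\le k}\widetilde H_{kl}}{\theta\nu'\gamma_k}=1.$$
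The pair is thus admissible and has property (i). Also $u_1=1$ and $|u|^2=m\theta^2\nu'$.

*Verification of (6).* Let $\beta$ equal $\gamma_k$ on the zero-weight markers of stage $k$, and zero on the clusters. Then
$$\beta^T\mathbf1\ge R(m-k_0)\gamma_-,\qquad|\beta|^2\le Rm\gamma_+^2.$$
Because the $h_k$ sum to zero,
$$|F^T\beta|^2=\frac{R^2}{(\theta\nu')^2}\Big|\sum_{k<k_0}h_k\Big|^2\le\frac{R^2k_0}{(\theta\nu')^2}\le R\nu\gamma_-^2k_0.$$
By the Cauchy–Schwarz inequality,
$$\mathbf1^T\Sigma^{-1}\mathbf1\ge\frac{(\beta^T\mathbf1)^2}{|\beta|^2+|F^T\beta|^2}\ge(1-o(1))Rm=(1-o(1))\nu^2\gamma_-^2|u|^2.$$
This proves (6).

*Property (ii).* Add $p^{-2}$ to the off-diagonal entries in the first row and column of $\Sigma$, and add $p^{-3}$ to $u_k$ for every $k\ge2$. For $k\ge2$, this changes $g_k$ by
$$p^{-2}+p^{-3}\sum_{1<l<k}\Sigma_{kl}\in(0,2p^{-2}).$$
The new pair is admissible and has property (ii). The matrix changes by $o(1)$ in operator norm, and $u$ and $y$ change by $o(1)$ in Euclidean norm. The eigenvalue bounds and (6) are therefore preserved. ∎

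### Proof of Lemma 5

Splitting replaces $\Sigma$ by $I+P(\Sigma-I)P^T$, where column $j$ of $P$ equals $N_j^{-1/2}$ on the pieces of marker $j$ and zero elsewhere. The columns of $P$ are orthonormal, and $u,g,y$ become $Pu,Pg,Py$.

Splitting therefore preserves admissibility and the extreme eigenvalues. Within each copy it also preserves $|u|$, $Q_*$ and $y^T\Sigma^{-1}y$. Since $1+2\nu<\kappa$, condition (A3) holds for large $m$, with $a\ge1/2$. In the rest of this proof, $\Sigma$, $u$ and $y$ refer to one copy.

Let $\sigma_k$ and $E^{(k)}$ be the scale $s$ and the squared separation at the end of copy $k$, where $k=0$ refers to the leading marker. Then $E^{(k)}=\sigma_k^2(K+k)Q_*$. By (3), with $c_i=s_iu_i$,
$$\tfrac12\sigma_k^2|u|^2\le E^{(k)}-E^{(k-1)}\le\sigma_{k-1}^2|u|^2.\tag{8}$$
Since $Q_*\le\kappa|u|^2$, the left side is at least $E^{(k)}/\{2\kappa(K+k)\}$. Hence
$$\frac{E^{(0)}}E\le\exp\Big(-\frac1{2\kappa}\sum_{k=1}^{K^2}\frac1{K+k}\Big)\longrightarrow0.$$

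Within one copy, $\sum_iu_ig_i\le Q_*$. By (5), every scale in copy $k$ lies between $(1-1/K)\sigma_{k-1}$ and $\sigma_{k-1}$. The shift vector of that copy is thus $\sigma_{k-1}(y+z)$ for some $z$ with $|z|\le|y|/K$. In particular, $z^T\Sigma^{-1}z\le\kappa K^{-2}y^T\Sigma^{-1}y$.

The copies are uncorrelated, so their contributions to $\Delta_0^2$ add. By (6) and (8),
$$\Delta_0^2\ge(1-o(1))\Big(\frac{\nu\log m}\pi\Big)^2|u|^2\sum_{k=1}^{K^2}\sigma_{k-1}^2\ge(1-o(1))\Big(\frac{\nu\log m}\pi\Big)^2(E-E^{(0)}).$$
Dividing by $E$ proves the lemma. ∎

### A2: Proof of Theorem 2

**Upper bound.** Let $I_j=\{k\le d:2^j\le k<2^{j+1}\}$. For each nonempty $I_j$ with $j\ge1$, let $\tau_j$ be a step with the smallest gain in $I_{j-1}$. Define $\phi(k)=\tau_j-1$ on $I_j$, and $\phi(1)=0$.

Every marker in $I_j$ was available at step $\tau_j$. By the forward rule and (3), its squared residual at that step was at most $e_{\tau_j}$. Therefore
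$$\sum_{k\in I_j}(\delta_k-\langle V_{\phi(k)},X_k\rangle)^2\le2^je_{\tau_j}\le2\sum_{k\in I_{j-1}}e_k.$$
Summing over $j$ and adding $\delta_1^2=e_1$ gives at most $3E$. The function $\phi$ takes at most $1+\log_2d$ values, so (4) gives the stated bound.

**Lower bound.** Apply Lemma 5 with a module of type (ii) and $N_j=p^{9j}$. We show that, for large $m$, the forward rule selects the listed order.

The leading marker has shift $\sqrt{KQ_*}>2$. All other shifts are at most two, so it enters first. At every later step,
$$8\le KQ_*\le Q_k\le(K+K^2)Q_*\le p^2.$$
Suppose that the listed order has been followed so far, that the current score is $sU$, and that piece $i$ of marker $j$ is next in the list. Below, $u_j,g_j,y_j$ are the values before splitting, and $s_{j,i}$ is the scale that Lemma 3 assigns to that piece.

First consider the remaining pieces $i'\ge i$ of marker $j$. Each has inner product $g_j/\sqrt{N_j}$ with $U$, so they have the same denominator in (3). Their residuals are
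$$\frac{s_{j,i'}y_j-sg_j}{\sqrt{N_j}},$$
which are nonincreasing in $i'$. By (5), $s_{j,i'}\ge s(1-u_jg_j/8)$. Since $g_jy_j\le4$, every such residual is at least $su_j/(2\sqrt{N_j})>0$. Piece $i$ thus offers the largest gain among these pieces, and that gain is at least
$$\frac{s^2}{4p^6N_j}.$$

Next consider a piece of a later marker $l>j$. Its shift is at most $2s/\sqrt{N_l}$. The $N_l$ pieces of marker $l$ are orthonormal and have the same inner product with $U$, so this inner product has absolute value at most $\|U\|/\sqrt{N_l}\le p/\sqrt{N_l}$. By (3) and $a\ge1/2$, the gain offered is at most
$$\frac{2s^2(2+p)^2}{N_l}.$$
As $N_l\ge p^9N_j$, this is strictly smaller than the previous gain for large $p$. The listed order is therefore the forward order.

The number of markers is at most $p^{10K^2p}$, whose logarithm is $O(m\log^6m)$. For large $d$, this number is at most $d$ if
$$m=\lfloor\log d/(\log\log d)^7\rfloor,$$
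and then $\log m\sim\log\log d$. Complete the panel with independent markers having very small positive shifts. They enter last, because all the gains above are positive. Lemma 5 gives $\liminf\mathcal L_{FW}(d,\kappa)/\log\log d\ge\nu/\pi$, and we let $\nu\uparrow(\kappa-1)/2$. ∎

### A3: Proof of Theorem 3

**Part (a).** The bound is trivial for $x<4$. Let $\theta=x^{-2}\le1/16$, and normalize so that $|\delta|=1$. By (2), the event $\ell\ge x\sqrt\kappa$ implies $E\le\theta/b$.

For every order, $\delta_k=\langle V_k,X_k\rangle\le\sqrt E$. We may therefore assume that $\max_l\delta_l^2\le\theta$, since otherwise the event is empty. In particular $d\ge16$.

Let $S_k$ be the sum of $\delta_l^2$ over the markers remaining before step $k$, and let $k_1=\lfloor d/2\rfloor$. The variable $S_{k_1+1}$ has mean at least $1/2$ and summands in $[0,\theta]$. The Chernoff bound, which also holds for sampling without replacement [20, Theorem 4], gives
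$$P(S_{k_1+1}<1/4)\le e^{-1/(16\theta)}.$$

Call step $k$ *open* if $S_k\ge1/4$ and $E_{k-1}\le\theta/b$. This is determined by the earlier steps. At an open step, (2) shows that the residuals of the remaining markers have Euclidean norm at least $1/2-\sqrt\theta\ge1/4$. Each residual has absolute value at most $2\sqrt\theta$.

The squared residual $\zeta_k$ of the entering marker therefore lies in $[0,4\theta]$ and has conditional mean at least $1/(16d)$. Using $e^{-z}\le1-z/2$ on $[0,1]$, we obtain at an open step
$$\mathbb E\big(e^{-\zeta_k/(4\theta)}\mid\text{earlier steps}\big)\le e^{-1/(128\theta d)}.$$

If $E\le\theta/b$ and $S_{k_1+1}\ge1/4$, then the first $k_1$ steps are all open, and $\sum_{k\le k_1}\zeta_k\le E\le\theta$ by (3). Successive conditioning and Markov's inequality bound the probability of this event by
$$e^{1/4}e^{-k_1/(128\theta d)}\le e^{1/4}e^{-1/(384\theta)}.$$
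Adding the two probabilities proves (a).

**Part (b).** Put $\varepsilon=3/(2\kappa+1)\in(0,1]$. Let all three correlations equal $\rho=-(1-\varepsilon)/2$, and let $\delta=(3,2,1)^T$. The distinct eigenvalues are among $\varepsilon$ and $(3-\varepsilon)/2$, whose ratio is $\kappa$. Equal weights give $\Delta_0^2\ge12/\varepsilon\ge8\kappa$.

Suppose that markers $i$ and $j$ enter first. The coefficients of $V_2$ are proportional to $(\delta_i-\rho\delta_j,\ \delta_j-\rho\delta_i)$. They are unequal, also at $\varepsilon=0$. At $\varepsilon=0$ the third marker equals $-(X_i+X_j)$ in the seminorm defined by $\Sigma$, so it is not parallel to $V_2$.

Thus $E_2$ and $\omega_3$ are continuous in $\varepsilon\in[0,1]$, and $\omega_3$ is positive throughout. By (3), $E_3$ is bounded by an absolute constant for all six orders. ∎

### A4: Proof of Proposition 1

For $c\in\mathbb R^{M-1}$, let
$$A_{\beta,c}=\{(x_1,\dots,x_M):\beta^T(x_{j+1}-x_j)>c_j\text{ for all }j\}.$$
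Let $P_n$ be the product of the $M$ empirical distributions, and let $\zeta$ have independent components with distribution function $\psi$. Then $D_n(\beta)=\mathbb E_\zeta P_n(A_{\beta,\lambda_n\zeta})$.

The sets $A_{\beta,c}$ are intersections of $M-1$ half-spaces, so they form a Vapnik–Chervonenkis class. The measure $P_n$ is an average of empirical distributions, each based on $\min_jn_j$ independent tuples [20, Section 5]. The uniform law of large numbers and Jensen's inequality give
$$\mathbb E\sup_{\beta,c}|P_n(A_{\beta,c})-P(A_{\beta,c})|\to0.$$

For $|\beta|\ge1$, the variables $\beta^T(\mathbf X_{j+1}-\mathbf X_j)$ have uniformly bounded densities. Hence $\mathbb E_\zeta P(A_{\beta,\lambda_n\zeta})=D(\beta)+O(\lambda_n)$ uniformly, and
$$\sup_{|\beta|\ge1}|D_n(\beta)-D(\beta)|\to0\quad\text{in probability}.$$
Every vector examined by the algorithm has a coefficient equal to one, so this bound applies to it. The individual HUM values are distinct, so the sample order equals the population order with probability tending to one.

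Now argue by induction on the steps. For $\beta$ near the population vector from step $k-1$, the map $(\beta,t)\mapsto D(\beta+tX_k)$ extends continuously to $t\in[-\infty,\infty]$. At that population vector it has a unique maximizer in $t$, which is finite because $\alpha_k>0$. Uniform convergence then shows that the sample maximizer exists with probability tending to one and converges to it. After $d-1$ steps we obtain $\widehat\beta_{SD}\to\beta_{SD}$, and continuity of $D$ completes the proof. ∎
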